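# A short proof of the central limit theorem for super-diagonals of high dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Chen (2016) estimate the sum of squares on the $q$th super-diagonal of a $p\times p$ covariance matrix from $n$ observations. Their main theorem states that the estimator is asymptotically normal for $q=o(p)$. We give a short proof of asymptotic normality under their mixing, moment, linear model and non-degeneracy assumptions. It consists of one Lindeberg replacement and one explicit characteristic function, and it requires only $n\to\infty$ and $p-q\to\infty$. The original normalization is valid whenever the innovations are not $\pm1$ valued. For $\pm1$ innovations it can fail. We give a counterexample, the exact condition for its validity, and a normalization that covers both cases.

*JEL classification:* C12, C14

*Keywords:* High dimensionality; Lindeberg replacement; Super-diagonal; U-statistic

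## 1. Introduction

Many covariance models in econometrics and statistics describe how dependence changes with the distance between two coordinates. Moving averages lead to banded matrices, and stationary spatial models prescribe a covariance at each lag. Such models can be checked one super-diagonal at a time.

Tests on a high dimensional covariance matrix as a whole were studied by Ledoit and Wolf (2002) and Chen et al. (2010) for identity and sphericity, and by Qiu and Chen (2012) for bandedness. He and Chen (2016), hereafter HC, based their tests on an unbiased estimator $\hat D_q$ of the sum of squares $D_q$ on a single super-diagonal. He and Chen (2018) considered the two-sample problem.

The main result of HC, their Theorem 1, is the asymptotic normality of $\hat D_q$. Their proof, the only one we know, uses the martingale central limit theorem. It shows that a sum of conditional variances concentrates, and it expands the fourth moments of the increments into five terms. It distinguishes three ranges of $q$. Several calculations, including a bound on a fourfold sum of mixed moments, are left to a technical report.

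We give a proof without conditional variance estimates, sums of mixed moments, or ranges of $q$. The leading part of $\hat D_q$ is affine in each of $n$ independent vectors. We replace these vectors by Gaussian ones, after which the characteristic function is explicit. The replacement error is controlled by one fact: the $L^4$ norms involved are at most a constant times the $L^2$ norms. It is therefore bounded by the same quantities that make up the variance, and their relative sizes do not matter. Apart from textbook facts, we quote only Davydov's covariance inequality.

The replacement method is due to Lindeberg (1922). Rotar' (1979) and Chatterjee (2006) developed it for nonlinear functions, and Mossel et al. (2010) combined it with comparisons of norms. The closest statistical work is that of Xu et al. (2014) and Huang et al. (2023). Xu et al. approximate squared norms of centered sample means and covariances by Gaussian quadratic forms. Huang et al. approximate U-statistics of order two by Gaussian polynomials with a linear and a quadratic part, assuming bounded moment ratios. Our replacement step is an elementary case of their argument. It needs no spectral truncation, smoothing or anti-concentration, and we prove the moment ratio bounds from the assumptions of HC.

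The proof also determines the exact scope of the theorem. It covers every $q$ with $p-q\to\infty$, including the range $(p-q)/p\to c\in(0,1)$ that HC left open. It shows as well that their statement needs a correction in one boundary case. When the innovations take only the values $\pm1$, a term that comes from estimating the mean can contribute to the limiting variance.

Section 2 gives the assumptions and a decomposition of the estimator. Section 3 states the theorem and discusses the boundary case. The proofs are in the Appendix.

## 2. Preliminaries

Let $X_i=(X_{i,1},\dots,X_{i,p})^T$, $i=1,\dots,n$, be independent and identically distributed (IID) with covariance $\Sigma=(\sigma_{l,k})$, where $n\ge4$. The dimension $p$, the distribution and the lag $q\in\{0,\dots,p-1\}$ may depend on $n$. Put $d=p-q$ and $D_q=\sum_{l=1}^d\sigma_{l,l+q}^2$.

We write $|u|$ for the Euclidean norm, $\|B\|$ and $\|B\|_F$ for the spectral and Frobenius norms, and $\|\xi\|_r=(\mathrm E|\xi|^r)^{1/r}$. The symbol $\operatorname{av}$ denotes the average over all mutually distinct values of the sample indices that follow it. With
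$$T_{ij}=(X_{i,l}X_{j,l+q})_{l=1}^d\in\mathbb R^d,$$
the estimator of HC is
$$\hat D_q=\operatorname{av}T_{ii}^TT_{jj}-2\operatorname{av}T_{ij}^TT_{kk}+\operatorname{av}T_{ij}^TT_{kr}.\tag{2.1}$$
It is unchanged by a common shift of the observations, so we take $\mathrm EX_i=0$. Define
$$J=(\sigma_{l,l+q})_{l=1}^d,\qquad Y_i=T_{ii}-J,\qquad W=\operatorname{Var}(Y_1).$$
Then $\mathrm EY_i=0$ and $D_q=|J|^2$.

Let $\alpha_X(k)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over all $s$, all $E\in\sigma(X_{1,l}:l\le s)$ and all $E'\in\sigma(X_{1,l}:l\ge s+k)$. The following assumptions are those of HC. Their constants, including $\Delta$, do not depend on $n$, $p$ or $q$.

**A1** $\alpha_X(k)\le ca^k$ for some $c>0$ and $a\in(0,1)$.

**A2** The moments $\mathrm EX_{1,l}^8$ are uniformly bounded, and $\lambda_{\min}(\Sigma)\ge\epsilon_0>0$.

**A3** $X_i=\Gamma Z_i$, where $\Gamma$ is a nonrandom $p\times m$ matrix with $m\ge p$ and $\Gamma\Gamma^T=\Sigma$. The $Z_i$ are IID with mean zero and covariance $I_m$. Their coordinates have uniformly bounded eighth moments and satisfy $\mathrm EZ_{i,j}^4=3+\Delta$. Every mixed moment of distinct coordinates of total degree at most eight equals the product of the marginal moments.

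**A4** $\operatorname{tr}(W^2)\asymp d$.

Below, $C$ is a constant that depends only on those in A1–A4, and $x\asymp y$ means $x\le Cy$ and $y\le Cx$. Since $2+\Delta=\operatorname{Var}(Z_{i,j}^2)$, we have $\Delta\ge-2$, with equality exactly when the $Z_{i,j}$ are $\pm1$ valued.

Davydov's (1968) inequality states that $|\operatorname{Cov}(\xi,\eta)|\le12\|\xi\|_r\|\eta\|_r\,\alpha^{1-2/r}$ for $r>2$, where $\alpha$ is the mixing coefficient between $\sigma(\xi)$ and $\sigma(\eta)$. Taking $r=8$ gives
$$|\sigma_{l,k}|\le C\alpha_X(|l-k|)^{3/4},\qquad l\ne k.\tag{2.2}$$
Under A1 the absolute row sums of $\Sigma$ are therefore bounded, and so is $\|\Sigma\|$. We shall use this only in the weaker form
$$\max_l\sum_k\sigma_{l,k}^2\le C,\qquad\text{and}\qquad\|\Sigma\|^4=o(d)\ \text{ as }d\to\infty.\tag{2.3}$$

For $u\in\mathbb R^d$, let $M_u$ be the symmetric $p\times p$ matrix with $x^TM_ux=\sum_lu_lx_lx_{l+q}$. Directly from this definition,
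$$|u|^2/2\le\|M_u\|_F^2\le|u|^2,\qquad\|M_u\|\le\max_l|u_l|.\tag{2.4}$$
Write $M=M_J$, so that $J^T(T_{ij}+T_{ji})=2X_i^TMX_j$. Substituting $T_{ii}=J+Y_i$ in (2.1) gives the identity $\hat D_q-D_q=F+R$, where
$$F=2\operatorname{av}J^TY_i+\operatorname{av}\,(Y_i^TY_j-2X_i^TMX_j),\tag{2.5}$$
$$R=-2\operatorname{av}T_{ij}^TY_k+\operatorname{av}T_{ij}^TT_{kr}.\tag{2.6}$$

The three kinds of terms in $F$ have second moments
$$\begin{aligned}
V_1&=\mathrm E(J^TY_1)^2=J^TWJ,\\
V_2&=\mathrm E(Y_1^TY_2)^2=\operatorname{tr}(W^2),\\
V_3&=\mathrm E(X_1^TMX_2)^2=\operatorname{tr}\{(M\Sigma)^2\}=\|\Gamma^TM\Gamma\|_F^2.
\end{aligned}$$
Set
$$\sigma_{\hat D_q}^2=\frac4nV_1+\frac{2}{n(n-1)}V_2,\qquad\tau_q^2=\sigma_{\hat D_q}^2+\frac{8}{n(n-1)}V_3.\tag{2.7}$$
The first of these is the normalization used by HC.

**Proposition 1.** *Under A1–A4:*

(i) *$V_3\asymp D_q$. If $\Delta>-2$, then also $V_3\le CV_1$.*

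(ii) *$F$ and $R$ have mean zero, $\mathrm ER^2\le C\tau_q^2/n$, and $\mathrm EF^2/\tau_q^2\to1$ as $n\to\infty$.*

## 3. Asymptotic results

No relation between the growth of $n$ and that of $p$ is imposed in the following theorem.

**Theorem 1.** *Assume A1–A4, and let $n\to\infty$ and $p-q\to\infty$. Then*
$$\tau_q^{-1}(\hat D_q-D_q)\xrightarrow{d}N(0,1).\tag{3.1}$$
*The convergence*
$$\sigma_{\hat D_q}^{-1}(\hat D_q-D_q)\xrightarrow{d}N(0,1)\tag{3.2}$$
*holds if and only if*
$$D_q=o(nV_1+p-q).\tag{3.3}$$
*In particular, (3.2) holds whenever $\Delta>-2$. For $\Delta=-2$ it holds if $q\to\infty$ or $D_q=0$.*

Theorem 1 of HC asserts (3.2) under A1–A4 for $q=o(p)$. The theorem above proves that assertion in every case in which it is true. The next example shows that the exception at $\Delta=-2$ does occur.

**Example.** Let $m=p$ be even, let $q=1$, and let the $Z_{i,j}$ be independent symmetric signs. Put
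$$X_{i,2k-1}=2Z_{i,2k-1}+Z_{i,2k},\qquad X_{i,2k}=2Z_{i,2k-1}-Z_{i,2k}.$$
These pairs are bounded and independent, and each has a covariance matrix with eigenvalues $2$ and $8$. Hence A1–A3 hold.

Since $X_{i,2k-1}X_{i,2k}=3$, we have $J=(3,0,3,\dots,0,3)^T$, and the odd coordinates of $Y_i$ vanish. The even coordinates are uncorrelated with variance $25$. Thus $V_1=0$ and $V_2=625(p/2-1)$, so A4 holds. Finally, $\Gamma^TM\Gamma=\operatorname{diag}(12,-3,\dots,12,-3)$, which gives $V_3=153p/2$. By (2.7) and (3.1),
$$\sigma_{\hat D_1}^{-1}(\hat D_1-D_1)\xrightarrow{d}N(0,\,1237/625).$$

The extra variance comes from the middle term of (2.1), which HC treat as negligible. They use the relation $V_1\asymp(p-q)a^q$, which does not follow from A1–A4. If that relation is assumed, then $D_q\le CV_1$ by (2.2), and (3.3) holds. The null distribution of their bandedness statistic is unaffected, because $D_q=0$ there.

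**Remark.** HC state without proof that, for $q=o(p)$, A1 can be weakened to $\alpha_X(k)\le ck^{-\beta}$ with $\beta>1$. Theorem 1 above holds in that setting too, because its proof uses mixing only through (2.2), (2.3) and $\alpha_X(k)\to0$. To check (2.3), we may assume $\beta<4/3$. Then (2.2) gives $\sum_k\sigma_{l,k}^2\le C\sum_{k\ge1}k^{-3\beta/2}\le C$, and the row sum bound gives $\|\Sigma\|^4\le Cp^{4-3\beta}=o(d)$.

## Appendix A. Technical details

We first prove three elementary lemmas. The first is a standard martingale inequality; see Rio (2009) for a sharper constant.

**Lemma 1.** *If $\xi_1,\dots,\xi_s$ are martingale differences in $L^4$, then $\|\sum_j\xi_j\|_4^2\le4\sum_j\|\xi_j\|_4^2$.*

**Proof.** If $\mathrm E(\xi\mid S)=0$, then $\mathrm ES^3\xi=0$. Using $4S\xi^3\le2S^2\xi^2+2\xi^4$ and the Cauchy–Schwarz inequality,
$$\mathrm E(S+\xi)^4\le\mathrm ES^4+8\mathrm ES^2\xi^2+3\mathrm E\xi^4\le(\|S\|_4^2+4\|\xi\|_4^2)^2.$$
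Take square roots and use induction. □

Call a centered random vector $U$ *$\kappa$-regular* if $\|u^TU\|_4\le\kappa\|u^TU\|_2$ for every nonrandom $u$. Linear maps preserve this property, and every centered Gaussian vector is $3^{1/4}$-regular.

**Lemma 2.** *If $U$ and $U'$ are independent $\kappa$-regular vectors of the same dimension, then $\|U^TU'\|_4\le\kappa^2\|U^TU'\|_2$.*

**Proof.** Let $w_l$ be the columns of $\operatorname{Var}(U)^{1/2}$, so that $\mathrm E\{(U^TU')^2\mid U'\}=\sum_l(w_l^TU')^2$. Apply the regularity of $U$ conditionally on $U'$, then the triangle inequality, then the regularity of $U'$:
$$\|U^TU'\|_4^2\le\kappa^2\Big\|\sum_l(w_l^TU')^2\Big\|_2\le\kappa^2\sum_l\|w_l^TU'\|_4^2\le\kappa^4\|U^TU'\|_2^2.\qquad\square$$

The next proof uses the usual martingale splitting of a quadratic form, as in Proposition 4.1 of Xu et al. (2014). Their treatment of covariance matrices also singles out symmetric two-point innovations as a degenerate case.

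**Lemma 3.** *Under A3, $X_1$ and $Y_1$ are $C$-regular, and for every $u\in\mathbb R^d$,*
$$\min(2,2+\Delta)\,\|\Gamma^TM_u\Gamma\|_F^2\le u^TWu\le C\|\Sigma\|^2|u|^2.\tag{A.1}$$

**Proof.** Write $z_j=Z_{1,j}$. All the claims involve only moments of $Z_1$ of degree at most eight. By A3 we may therefore take the $z_j$ independent. Lemma 1 gives
$$\Big\|\sum_jv_jz_j\Big\|_4^2\le C\sum_jv_j^2,\tag{A.2}$$
so $Z_1$, and hence $X_1$, is $C$-regular.

Let $B=(b_{jk})=\Gamma^TM_u\Gamma$. Then
$$u^TY_1=\sum_jb_{jj}(z_j^2-1)+2\sum_jz_j\sum_{k<j}b_{jk}z_k.\tag{A.3}$$
The variables $z_j^2-1$ and $z_jz_k$, $k<j$, are mutually orthogonal, so
$$\|u^TY_1\|_2^2=(2+\Delta)\sum_jb_{jj}^2+4\sum_{k<j}b_{jk}^2.\tag{A.4}$$
This proves (A.1), because $\|B\|_F\le\|\Gamma\|^2\|M_u\|_F\le\|\Sigma\|\,|u|$.

Next, $\|z_j^2-1\|_4^2\le C(2+\Delta)$. Indeed, the left side is bounded, $\Delta$ is fixed, and both sides vanish if $\Delta=-2$. Each of the two sums over $j$ in (A.3) is a sum of martingale differences. Lemma 1, independence and (A.2) now give
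$$\|u^TY_1\|_4^2\le C(2+\Delta)\sum_jb_{jj}^2+C\sum_{k<j}b_{jk}^2.$$
By (A.4), the right side is at most $C\|u^TY_1\|_2^2$. □

**Proof of Proposition 1.** The vector $T_{12}$ is centered, and its covariance matrix has entries $\sigma_{l,k}\sigma_{l+q,k+q}$. By (2.3) and the Cauchy–Schwarz inequality, this matrix has bounded absolute row sums. Hence
$$\mathrm E(u^TT_{12})^2\le C|u|^2,\qquad u\in\mathbb R^d.\tag{A.5}$$

(i) Since $2X_1^TMX_2=J^T(T_{12}+T_{21})$, (A.5) gives $V_3\le CD_q$. By A2 and (2.4), $V_3\ge\epsilon_0^2\|M\|_F^2\ge\epsilon_0^2D_q/2$. If $\Delta>-2$, then (A.1) with $u=J$ gives $V_3\le CV_1$.

(ii) Every summand in (2.5) and (2.6) vanishes when any one of its observations is integrated out. The summands are therefore centered, and two summands with different index sets are orthogonal. So an average of order $s\le4$ has second moment at most $\binom ns^{-1}$ times that of one summand. By independence, (A.5), A2 and A4,
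$$\mathrm ER^2\le\frac C{n^3}\mathrm E|Y_3|^2+\frac C{n^4}\mathrm E|T_{34}|^2\le\frac{Cd}{n^3}\le\frac{C\tau_q^2}{n}.$$

Write $F=L-L'$ with $L'=2\operatorname{av}X_i^TMX_j$. The same orthogonality gives
$$\mathrm EL^2=\sigma_{\hat D_q}^2,\qquad\mathrm EL'^2=\frac{8V_3}{n(n-1)},\qquad\text{so that}\qquad\mathrm EF^2=\tau_q^2-2\,\mathrm ELL'.$$
If $\Delta>-2$, then $\mathrm EL'^2\le C\tau_q^2/n$ by (i), and hence $|\mathrm ELL'|\le C\tau_q^2/\sqrt n$. If $\Delta=-2$, all third moments of $Z_1$ vanish. Then $\mathrm EY_1X_1^T=0$, which gives $\mathrm E\{(Y_1^TY_2)(X_1^TMX_2)\}=0$ and $\mathrm ELL'=0$. □

**Proof of Theorem 1.** By Proposition 1, $R/\tau_q\to0$ in probability. For (3.1) it suffices to show that $\mathrm Ee^{\mathrm itF/\tau_q}\to e^{-t^2/2}$ for each fixed real $t$.

*Step 1 (Replacement).* Let $U_i=(Y_i^T,X_i^T)^T$ and $\Omega=\operatorname{Var}(U_1)$. Formula (2.5) reads $F=f(U_1,\dots,U_n)$, where $f$ is affine in each argument. Let $G_1,\dots,G_n$ be IID $N(0,\Omega)$, independent of the data, and put
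$$F_k=f(G_1,\dots,G_k,U_{k+1},\dots,U_n),\qquad k=0,\dots,n.$$

Fix $k\ge1$. We can write $F_{k-1}=S+w^TU_k$ and $F_k=S+w^TG_k$, where $S$ and $w$ depend only on the other $n-1$ arguments. Given these arguments, $w^TU_k$ and $w^TG_k$ both have mean zero and variance $w^T\Omega w$. Hence $\mathrm EF_k^2=\mathrm EF_{k-1}^2$, and a second order Taylor expansion about $S$ gives
$$\big|\mathrm Ee^{\mathrm itF_{k-1}/\tau_q}-\mathrm Ee^{\mathrm itF_k/\tau_q}\big|\le\frac{|t|^3}{6\tau_q^3}\big(\|w^TU_k\|_4^3+\|w^TG_k\|_4^3\big).\tag{A.6}$$

Let $y_j$ and $x_j$ denote the two blocks of the $j$th argument, whether it is Gaussian or not. Both $w^TU_k$ and $w^TG_k$ have the form
$$\delta=\frac2nJ^Ty_k+\frac2{n(n-1)}\sum_{j\ne k}(y_k^Ty_j-2x_k^TMx_j).$$
If the $k$th argument is revealed first, this is a sum of $n$ martingale differences. The vectors $y_j$, $x_j$ and $Mx_j$ are $C$-regular, by Lemma 3 or because they are Gaussian. The second moments $V_1,V_2,V_3$ depend only on covariances, so the replacement does not change them. Lemmas 1 and 2 therefore yield
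$$\|\delta\|_4^2\le C\Big(\frac{V_1}{n^2}+\frac{V_2+V_3}{n^3}\Big)\le\frac{C\tau_q^2}{n}.$$
Summing (A.6) over $k$, we obtain
$$\big|\mathrm Ee^{\mathrm itF/\tau_q}-\mathrm Ee^{\mathrm itF_n/\tau_q}\big|\le C|t|^3n^{-1/2}.\tag{A.7}$$

*Step 2 (The Gaussian case).* Realize $G_i$ as $\Omega^{1/2}g_i$, and stack the $g_i$ into one standard normal vector $g$. Then $F_n/\tau_q$ is a linear form in $g$ plus $g^TQg$, where
$$Q=\frac{(\mathbf 1\mathbf 1^T-I_n)\otimes(\Omega^{1/2}K\Omega^{1/2})}{n(n-1)\tau_q},\qquad K=\operatorname{diag}(I_d,-2M),$$
and $\mathbf 1\in\mathbb R^n$ is the vector of ones.

The matrix $\mathbf 1\mathbf 1^T-I_n$ has trace zero and norm $n-1$. We have $\|K\|\le C$ by (2.4), $\|\Omega\|\le\|W\|+\|\Sigma\|\le C\|\Sigma\|^2$ by (A.1) and A2, and $n\tau_q\ge\sqrt d/C$ by A4. Thus, by (2.3),
$$\operatorname{tr}Q=0,\qquad\|Q\|\le C\|\Sigma\|^2/\sqrt d\to0.$$

Let $\lambda_s$ be the eigenvalues of $Q$. In an orthonormal eigenbasis,
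$$F_n/\tau_q=\sum_s\{b_s\eta_s+\lambda_s(\eta_s^2-1)\}$$
with real $b_s$ and independent standard normal $\eta_s$. Step 1 and Proposition 1 give $\sum_s(b_s^2+2\lambda_s^2)=\mathrm EF^2/\tau_q^2\to1$. Evaluating the one-dimensional Gaussian integrals,
$$\mathrm Ee^{\mathrm itF_n/\tau_q}=\exp\sum_s\Big\{-\mathrm it\lambda_s-\frac12\log(1-2\mathrm it\lambda_s)-\frac{t^2b_s^2}{2(1-2\mathrm it\lambda_s)}\Big\}.$$
The $s$th summand equals $-\tfrac12t^2(b_s^2+2\lambda_s^2)\{1+O(\|Q\|)\}$, uniformly in $s$. The sum therefore tends to $-t^2/2$. Together with (A.7), this proves (3.1).

*Step 3 (The normalization).* Given (3.1), the convergence (3.2) holds if and only if $\tau_q/\sigma_{\hat D_q}\to1$. By (2.7), Proposition 1(i) and A4,
$$\frac{\tau_q^2}{\sigma_{\hat D_q}^2}-1=\frac{4V_3}{2(n-1)V_1+V_2}\asymp\frac{D_q}{nV_1+d}.$$
So (3.2) is equivalent to (3.3). If $\Delta>-2$, then $D_q\le CV_1$ by Proposition 1(i). If $q\to\infty$, then $D_q=o(d)$ by (2.2). In both cases (3.3) holds, as it does when $D_q=0$. □

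## References

Chatterjee, S., 2006. A generalization of the Lindeberg principle. Ann. Probab. 34, 2061–2076.

Chen, S.X., Zhang, L.X., Zhong, P.S., 2010. Tests for high-dimensional covariance matrices. J. Amer. Statist. Assoc. 105, 810–819.

Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory Probab. Appl. 13, 691–696.

He, J., Chen, S.X., 2016. Testing super-diagonal structure in high dimensional covariance matrices. J. Econometrics 194, 283–297.

He, J., Chen, S.X., 2018. High-dimensional two-sample covariance matrix testing via super-diagonals. Statist. Sinica 28, 2671–2696.

Huang, K.H., Liu, X., Duncan, A.B., Gandy, A., 2023. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. In: Conference on Learning Theory. arXiv:2302.05686.

Ledoit, O., Wolf, M., 2002. Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. Ann. Statist. 30, 1081–1102.

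Lindeberg, J.W., 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. 15, 211–225.

Mossel, E., O'Donnell, R., Oleszkiewicz, K., 2010. Noise stability of functions with low influences: invariance and optimality. Ann. of Math. 171, 295–341.

Qiu, Y., Chen, S.X., 2012. Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. Ann. Statist. 40, 1285–1314.

Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22, 146–163.

Rotar', V.I., 1979. Limit theorems for polylinear forms. J. Multivariate Anal. 9, 511–530.

Xu, M., Zhang, D., Wu, W.B., 2014. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.
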